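# The Worst Linear Function and the Rate of Convergence of Data Augmentation on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

Key phrases. Data Augmentation, Gibbs Sampler, Fraction of Missing Information, Log-Concavity, Convergence Rate.

AMS Subject Classifications. 60J05, 62F15, 65C40.

Running Title. The Worst Linear Function.

## 1. Introduction.

The Data Augmentation algorithm of Tanner and Wong [TW] alternately imputes missing data given a parameter $\theta$, and redraws $\theta$ given the completed data. Its users have long had a rule for predicting its speed. Among linear functions of $\theta$, find the largest *fraction of missing information* $\lambda$, that is, the largest lag-one autocorrelation. Then about $\tau=1/(1-\lambda)$ steps should be needed.

The rule descends from the rate of the EM algorithm [DLR]. Versions of it underlie Schafer's "worst linear function" diagnostic [S] and the criteria used to compare augmentation schemes [VM]. It is exact for Gaussian models, and is usually justified by Gaussian approximation [SR]. But the true $L^2$ rate is a maximum over *all* functions [LWK], so the rule could be far too optimistic.

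We settle its accuracy in the setting of Rosenthal [R]. There are $n$ unobserved rolls of a $K$-sided die with unknown distribution $\theta$, and each roll is seen through a known imperfect test. Rosenthal held $K$, the test and the data frequencies fixed. He proved convergence from any starting point in $O(\log n)$ steps, provided that an associated dynamical system converges exponentially fast, and he verified this in special cases.

Since then, the chain has been diagonalized when the test is uninformative [DKS], [KZ]. Its collapsed version has been studied in that case [AMZ], and for priors whose weight grows linearly in $n$ [J]. Ascolani and Zanella [AZ1] obtained bounded mixing times from warm starts when the parameter has fixed dimension and an asymptotically normal posterior. In growing dimension, upper bounds are known for several regression models [LZ], [AZ2]. These results do not determine the rate for general data when $K$ is large, when $\theta$ is poorly identified, or when the posterior lies against the boundary of the simplex.

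Our main result covers all of these situations. For the uniform prior, and for every Dirichlet prior with parameters at least 1, the mixing time $T$ from a warm start satisfies

$$c\,\tau\;\le\;T\;\le\;C\,\tau\log^2K .$$

The constants are universal, and nothing is assumed about $n$, $K$, the test or the data. Moreover, **the factor $\log^2K$ is exactly the right one**: for every $K$ there are data for which $T\ge c\,\tau\log^2K$. A restriction on the starting distribution is unavoidable, since we show that no function of $\tau$ and $K$ of the form $C_K\tau$ bounds the mixing time from the worst starting point.

For fixed $K$ we also obtain an unconditional warm-start version of the reduction to a dynamical system sought in [R]. If the prior counts are retained in that system, it has a unique fixed point. Its local rate there determines $T$ up to constants depending only on $K$.

The upper bound uses the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture. That theorem concerns Euclidean gradients, whereas the steps of Data Augmentation shrink near each face of the simplex. The work here lies in finding the exact cost of these $K$ boundary layers.

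Section 2 defines the algorithm and proves the key lemma. Section 3 proves the two-sided bound, and Section 4 proves that it is sharp. Section 5 treats the dynamical system and gives bounds which can be checked before the algorithm is run.

## 2. Preliminaries.

Let $K\ge2$ and $n\ge1$. Given a point $\theta$ of the simplex $S_{K-1}$, let $X_1,\dots,X_n$ be independent with $P(X_i=a)=\theta_a$. We observe $Y_i$, which depends only on $X_i$. Write $L_{ia}\ge0$ for the likelihood of the observed $Y_i$ given $X_i=a$. The vectors $L_i=(L_{i1},\dots,L_{iK})$ are non-zero and otherwise arbitrary.

The prior is Dirichlet, $\mathcal D(\alpha_1,\dots,\alpha_K)$, with all $\alpha_a\ge1$. Put $\bar n=n+\sum_a\alpha_a$. The posterior $\mu$ has density proportional to $\prod_i (L_i\cdot\theta)\prod_a\theta_a^{\alpha_a-1}$.

One step of the algorithm has two parts.

(a) Given $\theta$, draw the $X_i$ independently, with $P(X_i=a)=q_{ia}(\theta)=L_{ia}\theta_a/(L_i\cdot\theta)$.

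(b) Draw the new $\theta$ from $\mathcal D(N_1+\alpha_1,\dots,N_K+\alpha_K)$, where $N_a=\#\{i:X_i=a\}$.

Let $P$ be the resulting transition operator. Unless stated otherwise, expectations refer to the joint posterior of $(\theta,X)$. Since $Pf=E[E(f\mid X)\mid\theta]$, the operator $P$ is a positive self-adjoint contraction of $L^2(\mu)$. Its Dirichlet form is

$$\mathcal E(f)=\langle f,(I-P)f\rangle=E\operatorname{Var}(f(\theta)\mid X).$$

The fraction of missing information for $f$ is $1-\mathcal E(f)/\operatorname{Var}f$. Thus

$$\tau=\max\{\operatorname{Var}f/\mathcal E(f):\ f\text{ linear and non-constant on }S_{K-1}\}.$$

Let $T(M,\epsilon)$ be the least $k$ such that $\|\nu P^k-\mu\|_{TV}\le\epsilon$ for every initial distribution $\nu\le M\mu$. Set $T=T(2,1/4)$. Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

It is convenient to leave the simplex. Let $R$ have the Gamma$(\bar n)$ distribution, independently of $(\theta,X)$, and put $Z=R\theta$ and $m=EZ$. Given $X$, the $Z_a$ are independent Gamma$(N_a+\alpha_a)$ variables, so $m_a\ge1$. Given $Z=z$, the $X_i$ are independent with probabilities $q_{ia}(z)$. The density of $Z$ is proportional to

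$$\prod_i(L_i\cdot z)\prod_a z_a^{\alpha_a-1}e^{-z_a},\qquad z\in(0,\infty)^K ,\tag{1}$$

which is log-concave. Define

$$\tau_0=\max_{u\ne0}\frac{\operatorname{Var}(u\cdot Z)}{\sum_a u_a^2m_a},\qquad \Delta(\mu)=\max_{u\ne0}\frac{\operatorname{Var}(u\cdot\theta)}{\sum_a u_a^2E\theta_a}.$$

**Proposition 1.** *With $\Delta=\Delta(\mu)$, we have $\tau_0=(\bar n+1)\Delta$ and $\tau=\bar n\Delta/(1-\Delta)$. Also $1\le\tau_0\le\tau$.*

**Proof.** Conditioning on $X$ gives $\operatorname{Var}(u\cdot Z)=\sum u_a^2m_a+\operatorname{Var}(u\cdot N)$, so $\tau_0\ge1$. Adding a constant to all the $u_a$ changes neither $\operatorname{Var}(u\cdot N)$ nor $\operatorname{Var}(u\cdot\theta)$. Hence the maxima defining $\tau$, $\tau_0$ and $\Delta$ may all be restricted to $u$ with $\sum u_am_a=0$ and $\sum u_a^2m_a=1$.

For such $u$, put $t=\operatorname{Var}(u\cdot Z)$. Then

$$\operatorname{Var}(u\cdot\theta)=\frac{t}{\bar n(\bar n+1)},\qquad \operatorname{Var}E(u\cdot\theta\mid X)=\frac{t-1}{\bar n^2}.$$

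Thus $\operatorname{Var}(u\cdot\theta)/\mathcal E(u\cdot\theta)=\bar nt/(\bar n+1-t)\ge t$. Maximizing over $u$ gives the result. ∎

We shall use the following known facts about a log-concave probability density $\pi$ on $\mathbf R^d$.

**(F1)** *The KLS inequality.* There is a universal $C_0\ge1$ such that, if the covariance matrix of $\pi$ is at most the identity, then $\operatorname{Var}f\le C_0E|\nabla f|^2$ for all Lipschitz $f$. This was conjectured in [KLS]. For proofs see [BKL, Theorem 1.1] and [BaK].

**(F2)** *Needle decomposition* [K1, Theorems 1.2, 1.4 and 1.5]. Let $d\ge2$, and let $\pi$ be smooth and positive on an open convex set $\Omega$ and zero elsewhere. Let $g$ be a non-constant affine function with $Eg=0$. Then, up to a null set, $\Omega$ is partitioned into open line intervals $I$, whose conditional laws have log-concave densities and satisfy $E_Ig=0$. Moreover, there is a single 1-Lipschitz function on $\Omega$ which is an arclength parameter on each $I$.

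**(F3)** The value of $\pi$ at its mean is at least $e^{-d}\sup\pi$ [F].

**(F4)** A real log-concave variable $W$ has density at most $1/\operatorname{sd}(W)$ [LV]. If $W\ge0$, then $EW^2\le2(EW)^2$ [KPB].

Call $\pi$ *normalized* if it is as in (F2) and satisfies $\operatorname{Var}f\le E|\nabla f|^2$ for all Lipschitz $f$. For a weakly differentiable function $w$ on $\Omega$, write

$$\|w\|_*^2=Ew^2+E|\nabla w|^2 .$$

Our main tool is the following trace inequality. It limits how much of $w^2$ can lie in a thin boundary layer.

**Lemma 2.** *Let $\pi$ be normalized. Let $\ell$ be a non-constant affine function, positive on $\Omega$, with $E\ell=1$. Let $0<\eta\le1/4$ and $\Lambda=\log(1/\eta)$. Then for every bounded $w$ with $\|w\|_*<\infty$, and every $s>0$,*

$$E[w^2;\ \ell\le s]\le(s+\eta)\,Q,\qquad\text{where }Q=C\Lambda\|w\|_*^2+2\eta^2\|w\|_\infty^2 .$$

**Proof.** Taking $C\ge2$, we may assume $s\le1/2$. Apply (F2) to $g=\ell-1$. Let $u$ be the resulting 1-Lipschitz function, and let $\bar u$ be its conditional mean given the interval $I$.

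The Poincaré inequality implies $E\exp(2c_1|u-Eu|)\le2$ for a universal $c_1>0$ [GM]. By Jensen's inequality the same holds for $\bar u$. The Cauchy–Schwarz inequality then gives $E\exp(c_1|u-\bar u|)\le2$. Hence the set

$$B=\{|u-\bar u|>3\Lambda/c_1\}$$

has probability at most $2\eta^3$. It therefore suffices to prove

$$E[w^2;\ \{\ell\le s\}\setminus B]\le C\Lambda s\|w\|_*^2.\tag{2}$$

The set $B$ does not depend on $w$. Also $\pi$ is locally bounded above and below on $\Omega$, so the Meyers–Serrin argument shows that smooth functions on $\Omega$ are dense for $\|\cdot\|_*$. We may thus assume that $w$ is smooth.

Consider an interval $I$ which meets $\{\ell\le s\}\setminus B$. On $I$, the functions $\ell-1$ and $u-\bar u$ are affine and vanish at the barycentre. At some point of $I$ we have $|\ell-1|\ge1/2$ and $|u-\bar u|\le3\Lambda/c_1$. So if we parametrize $I$ by $t=\ell$, then

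$$|w'(t)|\le(6\Lambda/c_1)\,|\nabla w|.$$

Let $\rho$ be the conditional density of $t$ on $I$. Its mean is 1. By log-concavity and (F3), for $t\le x\le1$ we have $\rho(x)\ge\min(\rho(t),\rho(1))\ge\rho(t)/e$. For $t\le1/2$ in the parameter interval and $x\in[1/2,1]$,

$$w(t)^2\le w(x)^2+2\int_t^1|ww'| .$$

Multiplying by $\rho(t)$ and averaging over $x$, we get

$$\rho(t)w(t)^2\le2e\,E_Iw^2+2e\,E_I|ww'|\le C\Lambda\,E_I(w^2+|\nabla w|^2).$$

Integrating over $0<t\le s$, and then over $I$, gives (2). ∎

**Remarks.**

1. Applying concentration to the Lipschitz function of (F2) is an idea from [K1]. Here the intervals are chosen to balance $\ell$, so that one decomposition serves for every $w$ and every $s$.
2. The proofs of (F1) are recent preprints. The earlier bound of [K2] permits $C_0=C\log K$. Using it instead would multiply our upper bounds by $\log K$, and would not affect the lower bounds.

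## 3. The case of arbitrary data.

**Theorem 3.** *For all $K$, $n$, likelihoods $L_i$ and prior parameters $\alpha_a\ge1$,*

$$2^{-15}\,\tau\le T\le C\,\tau_0\log^2K\le C\,\tau\log^2K .$$

*More generally, for $M\ge1$ and $0<\epsilon\le1/2$,*

$$T(M,\epsilon)\le C\,\tau_0\log^2(KM/\epsilon)\,\log(M/\epsilon).$$

For the upper bound, we bound the variance of a function by its average derivative along a vector field. We then use Lemma 2 to show that the missing data carry little Fisher information in the direction of that field.

The field comes from the following lemma. It is the usual duality argument based on Bochner's formula (compare [BK]), with a resolvent inserted to keep the field bounded.

**Lemma 4.** *Let $\pi$ be normalized, and let $F$ be Lipschitz on $\Omega$ with $EF=0$ and $|F|\le2$. Then there is a vector field $w=(w_1,\dots,w_d)$ such that*

$$|w|\le6,\qquad\sum_a\|w_a\|_*^2\le6\,EF^2,\qquad E[w\cdot\nabla F]\ge EF^2 .$$

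**Proof.** Extend $F$ to a Lipschitz function on $\mathbf R^d$ with $|F|\le2$. Let $\pi_j$ be the convolution of $\pi$ with a centred Gaussian of covariance $j^{-1}$ times the identity. It is smooth, positive and log-concave. Let $P^j_t$ be the diffusion semigroup with generator $\mathcal L_j=\sum_a\partial_a^2+\nabla\log\pi_j\cdot\nabla$. Put

$$u_j=\int_0^\infty e^{-t}P_t^jF\,dt,$$

so that $u_j-\mathcal L_ju_j=F$ and $|u_j|\le2$.

Log-concavity has two standard consequences [BGL, Chapters 3 and 4]. The first is $|\nabla P^j_tF|\le\|F\|_\infty/\sqrt{2t}$, which gives $|\nabla u_j|\le3$. The second is Bochner's inequality, which together with the spectral theorem gives

$$\int\|\nabla^2u_j\|_{HS}^2\,\pi_j\le\int(\mathcal L_ju_j)^2\,\pi_j\le\int F^2\,\pi_j .$$

Now $\pi_j\to\pi$ in $L^1$, and locally uniformly on $\Omega$. Along a subsequence, $u_j$ converges locally uniformly to some $u$, the gradients converge weak-$*$ in $L^\infty$, and the Hessians converge weakly in $L^2_{loc}(\Omega)$. In the limit, $|\nabla u|\le3$ and $E\|\nabla^2u\|_{HS}^2\le EF^2$. Also

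$$E[\nabla u\cdot\nabla\phi]=E[(F-u)\phi]$$

for every bounded Lipschitz $\phi$.

Taking $\phi=1$ gives $Eu=0$. Taking $\phi=u$ gives $E[Fu]=Eu^2+E|\nabla u|^2\ge2Eu^2$. By the Cauchy–Schwarz inequality it follows that

$$E|\nabla u|^2\le E[Fu]\le\tfrac12EF^2 .$$

Finally, taking $\phi=F$ gives $E[\nabla u\cdot\nabla F]\ge\frac12EF^2$. Set $w=2\nabla u$. ∎

We apply Lemmas 2 and 4 to the law of $Z$ in the coordinates

$$y_a=z_a/\sqrt{C_0\tau_0m_a},$$

in which it is normalized by (F1). For the rest of this section, $\nabla$ and $\|\cdot\|_*$ refer to these coordinates, while $\partial_a$ means $\partial/\partial z_a$.

**Lemma 5.** *Let $0<\eta\le1/4$ and $\Lambda=\log(1/\eta)$. For each $a$, and each bounded $w=w(Z)$ with $\|w\|_*<\infty$,*

$$E\,\frac{m_aN_a\,w^2}{Z_a(Z_a+\eta m_a)}\le C\Lambda^2\|w\|_*^2+C\eta\|w\|_\infty^2 .$$

**Proof.** Put $\delta=\eta m_a\ge\eta$ and $\ell=Z_a/m_a$, and let $Q$ be as in Lemma 2. Splitting the following integral at $s=1$ gives

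$$m_aE\frac{w^2}{Z_a+\delta}=\int_0^\infty\frac{E[w^2;\ell\le s]}{(s+\eta)^2}\,ds\le2\Lambda Q+Ew^2\le3\Lambda Q.\tag{3}$$

It remains to deal with the factor $N_a/Z_a$. Let $G$ have the Gamma$(\kappa)$ density $\gamma$, where $\kappa\ge2$. We claim that, for bounded and locally absolutely continuous $v=v(G)$,

$$H:=E\frac{(\kappa-1)v^2}{G(G+\delta)}\le C\,E\frac{v^2}{G+\delta}+C\Lambda\,\mathbf 1_{\{\delta<1\}}E[v^2;G\le1]+C\Lambda^2Ev'^2 .\tag{4}$$

Note that $H$ is finite, and that we may assume $Ev'^2<\infty$. The function $v(t)^2\gamma(t)/(t+\delta)$ vanishes at $0$ and at $\infty$. Integrating its derivative gives

$$\begin{aligned}H&=E\frac{v^2}{G+\delta}+E\frac{v^2}{(G+\delta)^2}-2E\frac{vv'}{G+\delta}\\&\le E\frac{v^2}{G+\delta}+\frac32E\frac{v^2}{(G+\delta)^2}+2Ev'^2 .\end{aligned}$$

If $\kappa\ge3$, the middle term is at most $3H/4$, and (4) follows. If $\delta\ge1$, the middle term is at most $3/2$ times the first, and again (4) follows.

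Otherwise, the part of the middle term with $G\ge1/2$ is at most three times the first term, so only $G<1/2$ needs attention. For $t\le1/2\le x\le1$, the Cauchy–Schwarz inequality gives

$$v(t)^2\le2v(x)^2+2\log(1/t)\int_t^1v'(s)^2\,s\,ds .$$

Since $\kappa\ge2$, we have $\gamma(t)/t\le e\,\gamma(s)/s$ for $t\le s\le1$. Multiplying by $\gamma(t)/t$ and averaging over $x$, we obtain

$$v(t)^2\gamma(t)/t\le8e\,E[v^2;G\le1]+2e\log(1/t)\,Ev'^2 .$$

Now multiply by $t/(t+\delta)^2\le1/(t+\eta)$ and integrate. Since

$$\int_0^1\frac{dt}{t+\eta}\le2\Lambda,\qquad\int_0^1\frac{\log(1/t)}{t+\eta}\,dt\le C\Lambda^2,$$

this proves (4).

To finish, condition on $X$ and on the $Z_b$ with $b\ne a$. The event $N_a=0$ contributes nothing. If $N_a\ge1$, then $Z_a$ is Gamma$(\kappa)$ with $\kappa=N_a+\alpha_a\ge2$, and $N_a\le\kappa-1$. Apply (4), take expectations, and multiply by $m_a$. There are three terms.

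The first is at most $C\Lambda Q$, by (3). The second occurs only if $\delta<1$, and then Lemma 2 gives $m_aE[w^2;\ell\le1/m_a]\le(1+\delta)Q\le2Q$. For the third, $m_a(\partial_aw)^2\le|\nabla w|^2$ because $C_0\tau_0\ge1$. The total is at most $C\Lambda Q$. Since $\Lambda\eta\le1$, the lemma follows. ∎

We can now prove a weak Poincaré inequality, in the sense of [RW], for the Markov chain.

**Proposition 6.** *If $|f|\le1$ on $S_{K-1}$ and $0<\epsilon\le1/2$, then*

$$\operatorname{Var}f\le C\tau_0\log^2(K/\epsilon)\,\mathcal E(f)+\epsilon .$$

**Proof.** Put

$$g(X)=E(f\mid X),\qquad h(z)=E(g\mid Z=z),\qquad D(z)=\operatorname{Var}(g\mid Z=z).$$

Since $f$ is a function of $Z$, we have $ED(Z)\le E(g-f)^2=\mathcal E(f)$. Therefore

$$\operatorname{Var}f=\mathcal E(f)+ED(Z)+\operatorname{Var}h(Z)\le2\mathcal E(f)+\operatorname{Var}h(Z).\tag{5}$$

Let $e_a(z)=\sum_iq_{ia}(z)=E(N_a\mid Z=z)$. Differentiating the conditional law of $X$ gives $\partial_ah(z)=\operatorname{Cov}(g,N_a\mid Z=z)/z_a$. For any vector $v$, the variable $\sum_av_aN_a/z_a=\sum_iv_{X_i}/z_{X_i}$ is a sum of conditionally independent terms. Hence

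$$\Big(\sum_av_a\,\partial_ah(z)\Big)^2\le D(z)\sum_a\frac{e_a(z)\,v_a^2}{z_a^2}.\tag{6}$$

We next move slightly away from the boundary. Put $\eta=\epsilon/(13K)$, $\Lambda=\log(1/\eta)$, and $\tilde z=(1-\eta)z+\eta m$. If $\pi$ is the density of $Z$, then by (F3),

$$\pi(\tilde z)\ge\pi(z)^{1-\eta}\pi(m)^\eta\ge e^{-\eta K}\pi(z).$$

So $\tilde Z$ has density at most $(1-\eta)^{-K}e^{\eta K}\pi\le e^{3\eta K}\pi\le2\pi$. In particular, the laws of $Z$ and $\tilde Z$ are within $3\eta K$ in total variation. Let $F(z)=h(\tilde z)-Eh(\tilde Z)$ and $V=EF^2$. Since $|h|\le1$,

$$\operatorname{Var}h(Z)\le V+12\eta K,\qquad ED(\tilde Z)\le2\mathcal E(f).\tag{7}$$

The function $F$ is Lipschitz, because $|\partial_ah(z)|\le n/z_a$ and $\tilde z_a\ge\eta$. Let $w$ be the field given by Lemma 4. Then

$$V\le(1-\eta)\,E\sum_a\sqrt{C_0\tau_0m_a}\;w_a(Z)\,(\partial_ah)(\tilde Z).\tag{8}$$

Observe that $e_a(z)/z_a=\sum_iL_{ia}/(L_i\cdot z)$, and that $\tilde z\ge(1-\eta)(z+\eta m)$ coordinatewise. Thus

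$$(1-\eta)^2\,\frac{e_a(\tilde z)}{\tilde z_a^2}\le\frac{e_a(z)}{z_a(z_a+\eta m_a)} .$$

In (8), apply (6) at the point $\tilde Z$, and then the Cauchy–Schwarz inequality and (7). Using Lemmas 5 and 4, we obtain

$$V^2\le2C_0\tau_0\,\mathcal E(f)\sum_aE\frac{m_aN_aw_a^2}{Z_a(Z_a+\eta m_a)}\le C\tau_0\,\mathcal E(f)\,(\Lambda^2V+\eta K).$$

Hence either $V\le\eta K$ or $V\le C\tau_0\Lambda^2\mathcal E(f)$. Combining this with (5) and (7) proves the result. ∎

The lower bounds, here and in the next section, rest on a standard test-function argument.

**Lemma 7.** *Suppose that $f\in L^2(\mu)$ satisfies $\mu(|f-t|\le1)\le1/16$ for every real $t$. Then $T\ge1/(32\,\mathcal E(f))$.*

**Proof.** Let $t$ be a median of $f$. Choose $A$ with $\mu(A)=1/2$ and $\{f>t\}\subset A\subset\{f\ge t\}$. Let $\nu=\mu(\,\cdot\mid A)\le2\mu$. For the stationary chain $\theta^{(k)}$,

$$E\big(f(\theta^{(k)})-f(\theta^{(0)})\big)^2=2\langle f,(I-P^k)f\rangle\le2k\,\mathcal E(f).$$

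If $\theta^{(0)}\in A$ and $\theta^{(k)}\notin A$, then either $|f(\theta^{(0)})-t|\le1$, or $f$ has changed by more than 1. Hence $\nu P^k(A^c)\le\frac18+4k\,\mathcal E(f)$. At $k=T$, the left side is at least $1/4$. ∎

**Proof of Theorem 3.** Take a linear $f$ attaining $\tau$, scaled to have standard deviation 32. By (F4), Lemma 7 applies. Since $\mathcal E(f)=2^{10}/\tau$, we get $T\ge2^{-15}\tau$.

For the upper bound, let $\nu\le M\mu$ and $f_k=P^k(d\nu/d\mu-1)$. Then $|f_k|\le M$ and $Ef_0^2\le M$. Proposition 6, applied to $f_k/M$ with $\epsilon^2/M^2$ in place of $\epsilon$, gives

$$Ef_k^2\le B\,\mathcal E(f_k)+\epsilon^2,\qquad B=C\tau_0\log^2(KM/\epsilon)\ge1 .$$

Since $0\le P\le I$, we have $Ef_{k+1}^2\le Ef_k^2-\mathcal E(f_k)$. By induction,

$$Ef_k^2\le\epsilon^2+(1-1/B)^k\,Ef_0^2.\tag{9}$$

Finally, $\|\nu P^k-\mu\|_{TV}\le\frac12(Ef_k^2)^{1/2}$, which is at most $\epsilon$ once $k\ge B\log(M/\epsilon^2)$. ∎

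**Remarks.**

1. *Monte Carlo error.* Let $|f|\le1$. The argument for (9), with error $e^{-j}$ in Proposition 6, shows that the stationary autocovariance of $f$ is at most $2e^{-j}$ beyond lag $Cj^3\tau\log^2K$. Summing over lags, the asymptotic variance of the sample mean of *every* such $f$ is at most $C\tau\log^2K$.
2. *A deterministic start.* Take the uniform prior, and start at a maximum likelihood estimate $\hat\theta$. The posterior density at $\hat\theta$ is at least $(K-1)!$, and each conditional density given $X$ is at most $(n+K-1)!/n!$. By Bayes' formula, the law after one step is at most $\binom{n+K-1}{K-1}\mu$. So Theorem 3 applies with $\log M\le K\log(n+1)$.

## 4. A case in which both logarithms are needed.

**Theorem 8.** *For every $K\ge2$ there are $n$ and strictly positive likelihoods $L_{ia}$ for which, under the uniform prior,*

$$T\ge c\,\tau\log^2K .$$

In the example, most coordinates are far from zero, where the chain moves quickly, and these coordinates determine $\tau$. About $\sqrt K$ coordinates are near zero, where the chain is slower by a factor $\log K$. They lie above a common random threshold. Moving the threshold requires moving mass across about $\log K$ dyadic scales, and this costs the second logarithm.

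**Proof.** By the lower bound in Theorem 3, we may assume that $K$ is large. Put

$$r=\lfloor K/3\rfloor-1,\qquad h=\tfrac12\log r,\qquad\delta=r^{-1/4},\qquad\beta=r/(\sqrt r-1).$$

*Step 1: a distribution on a polytope.* Let $(x_0,x_1,\dots,x_r)$ have density proportional to $\exp(\beta x_0+x_1+\dots+x_r)$ on the polytope

$$0<x_0<\delta,\qquad x_0<x_a<h\quad(1\le a\le r).$$

Given $x_0=t$, the other coordinates are independent, with density $e^x/(\sqrt r-e^t)\le2e^x/\sqrt r$ on $(t,h)$. For continuous $\phi$, differentiation gives

$$\frac d{dt}E[\phi(x_a)\mid x_0=t]=\frac{e^t}{\sqrt r-e^t}\Big(E[\phi(x_a)\mid x_0=t]-\phi(t)\Big).\tag{10}$$

The density of $x_0$ is proportional to $e^{\beta t}(\sqrt r-e^t)^r$. Its logarithm has derivative zero at $t=0$, and second derivative $O(\sqrt r)=O(\delta^{-2})$ on $(0,\delta)$. Hence this density is at most $C/\delta$.

Given $x_0$, the variable $h-x_a$ is a truncated standard exponential. So $Ex_a\ge h-1$ and $\operatorname{Var}(x_a\mid x_0)\le2$. By (10), $E(x_a\mid x_0)$ ranges over an interval of length at most $Ch\delta/\sqrt r$. Thus, for large $r$,

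$$\operatorname{Var}\Big(\sum_{a=1}^ru_ax_a\Big)\le(2+Ch^2\delta^2)|u|^2\le3|u|^2.\tag{11}$$

*Step 2: a slowly varying function.* Let $\phi(x)=-e^{-x}\log(x+\delta)$ and $F=\sum_{a=1}^r\phi(x_a)$. Direct integration gives $\int_0^\infty\phi^2e^x\,dx\le C$ and $\int_0^\infty x\phi'^2e^x\,dx\le Ch$. Hence

$$E[\phi(x_a)^2\mid x_0]\le\frac C{\sqrt r},\qquad\operatorname{Var}(F\mid x_0)\le C\sqrt r,\qquad E\sum_{a=1}^rx_a\phi'(x_a)^2\le C\sqrt r\,h .$$

For large $r$ we have $\phi\ge h/3$ on $(0,\delta)$. By (10), $E(F\mid x_0=t)$ then has derivative at most $-\sqrt r\,h/4$. So the random variable $E(F\mid x_0)$ has density at most $C/(r^{1/4}h)$. By Chebyshev's inequality, for every real $t$ and every $c_2>0$,

$$P\big(|F-t|\le c_2r^{1/4}h\big)\le Cc_2+\frac{C}{c_2^2h^2}.$$

Fix a small universal $c_2$, and put $f=F/(c_2r^{1/4}h)$. For large $r$,

$$\sup_tP(|f-t|\le1)\le\frac1{20},\qquad E\sum_{a=1}^rx_a\Big(\frac{\partial f}{\partial x_a}\Big)^2\le\frac Ch.\tag{12}$$

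*Step 3: embedding in the simplex.* Now fix $r$, and let $B$ be large. Put $\theta_a=x_a/B$ for $1\le a\le r$. Let the next $2r+2$ coordinates of $\theta$ be $B^{-2}$ times

$$x_a-x_0,\quad h-x_a\quad(1\le a\le r),\qquad x_0,\qquad\delta-x_0 .$$

Add at most two coordinates equal to $B^{-2}$, to bring the total to $K-1$. Let $\theta_K$ be one minus the sum of the others.

This is an injective affine map of $\mathbf R^{r+1}$ onto an affine subspace $\mathcal A$. For large $B$, it takes the polytope onto the intersection of $\mathcal A$ with the open simplex. The image law $\mu_\infty$ has density proportional to $e^{b\cdot\theta}$ there, for some vector $b$.

The quantity $\Delta(\mu_\infty)$ is the norm of the matrix $\operatorname{Cov}(\theta_a,\theta_{a'})/\sqrt{E\theta_aE\theta_{a'}}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. So (11) gives

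$$\Delta(\mu_\infty)\le\frac3{B(h-1)}+\sum_{a>r}\frac{\operatorname{Var}\theta_a}{E\theta_a}=\frac3{B(h-1)}+O(B^{-2}).$$

Fix $B$ so large that $\Delta(\mu_\infty)\le4/(Bh)\le1/10$.

*Step 4: the data.* Choose a minimal family of linear forms $\xi_1,\dots,\xi_q$ whose common zero set in $\{\sum\theta_a=1\}$ is $\mathcal A$. Scale them so that $|\xi_j|\le1/2$ on the simplex. For large $J$, each of the functions

$$1+\xi_j(\theta),\quad1-\xi_j(\theta)\quad(1\le j\le q),\qquad1+b\cdot\theta/J$$

agrees on the simplex with a linear form having positive coefficients. For each of these forms, take $J$ observations with likelihood proportional to it. The posterior $\mu_J$ then has density proportional to

$$(1+b\cdot\theta/J)^J\prod_j\big(1-\xi_j(\theta)^2\big)^J .$$

As $J\to\infty$, the first factor tends uniformly to $e^{b\cdot\theta}$. The product, once normalized, is an approximate identity in the variables $\xi_j$. Since $\mathcal A$ meets the open simplex, integrals of continuous functions over the slices $\{\xi=\text{const}\}$ are continuous at $\xi=0$. Hence $\mu_J\to\mu_\infty$ weakly. By Proposition 1, for large $J$,

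$$\tau\le5\bar n/(Bh).\tag{13}$$

Substituting $x_a=B\theta_a$ makes $f$ a smooth function on the closed simplex. By (12) and weak convergence, it satisfies the hypothesis of Lemma 7 for large $J$. Let $\bar\theta=E(\theta\mid X)$. Taylor's formula and the moments of the Dirichlet distribution give, as $J\to\infty$,

$$\mathcal E(f)\le E\big(f(\theta)-f(\bar\theta)\big)^2\le\frac2{\bar n}\,E\sum_a\bar\theta_a\Big(\frac{\partial f}{\partial\theta_a}(\bar\theta)\Big)^2+O(\bar n^{-2}).$$

The law of $\bar\theta$ also tends to $\mu_\infty$. So by (12), $\mathcal E(f)\le CB/(\bar nh)$ for large $J$. Lemma 7 and (13) now give $T\ge c\,\bar nh/B\ge c\,\tau h^2$. ∎

**Remark.** *Arbitrary starting points.* The same construction shows why Theorem 3 concerns warm starts. Let $x$ have density proportional to $e^x$ on $(0,h)$, with $h$ now arbitrarily large. Take $K=3$, $\theta_1=x/B$ and $\theta_2=(h-x)/B^2$. Steps 3 and 4 produce data with $\tau\le C\bar n/(Bh)$.

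For $f=e^{-x}$, both $\operatorname{Var}f$ and $E[xf'(x)^2]$ are of order $e^{-h}$. So the spectral gap is at most $CB/\bar n$, and its reciprocal is at least $c\,h\tau$. The mixing time from the worst starting point can therefore exceed $\tau$ by an arbitrarily large factor, even for $K=3$.

## 5. The dynamical system and a priori bounds.

Theorem 3 reduces the convergence question to the posterior mean and covariance. We now estimate these in three situations.

First consider the dynamical system

$$z\mapsto\Phi(z),\qquad\Phi_a(z)=\alpha_a+\sum_iq_{ia}(z).\tag{$*$}$$

Up to scale, this is the system studied in [R], except that the prior counts $\alpha_a$ are retained. Put

$$U(z)=\sum_az_a-\sum_i\log(L_i\cdot z)-\sum_a\alpha_a\log z_a .$$

Then $\Phi_a(z)=z_a-z_a\partial_aU(z)$, and $(*)$ is the EM iteration for minimizing $U$. The function $U$ is strictly convex and has compact sublevel sets in the open orthant. So $(*)$ has a unique fixed point $\hat z$.

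Let $H$ be the Hessian of $U$ at $\hat z$. The Jacobian of $\Phi$ there is $I-\operatorname{diag}(\hat z)H$. It also equals $\operatorname{Cov}(N\mid Z=\hat z)\operatorname{diag}(\hat z)^{-1}$, so its eigenvalues lie in $[0,1)$. The largest, $\rho$, is the local convergence rate of $(*)$, and

$$\frac1{1-\rho}=\max_{u\ne0}\frac{u^TH^{-1}u}{\sum_au_a^2\hat z_a}.\tag{14}$$

**Theorem 9.** *There are positive constants $c_K$ and $C_K$, depending only on $K$, such that for all $n$, all likelihoods and all $\alpha_a\ge1$,*

$$\frac{c_K}{1-\rho}\le T\le\frac{C_K}{1-\rho}.$$

**Proof.** For $z=\hat z+v$ in the open orthant, put $t_i=(L_i\cdot v)/(L_i\cdot\hat z)$ and $s_a=v_a/\hat z_a$. All of these numbers exceed $-1$. Put

$$r^2=v^THv=\sum_it_i^2+\sum_a\alpha_as_a^2,$$

so that $|t_i|\le r$ and $|s_a|\le r$. Let $\pi$ be the density (1), and let $\omega(t)=t-\log(1+t)$. Since $\hat z$ is a critical point of $U$,

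$$W(v):=\log\frac{\pi(\hat z)}{\pi(\hat z+v)}=\sum_i\omega(t_i)+\sum_a(\alpha_a-1)\omega(s_a)+\sum_as_a .$$

The ellipsoid $r\le1/2$ lies in the orthant. On it we may use $\omega(t)\le t^2$, which gives $W\le\frac14+\frac12\sqrt K\le K$. For all $t>-1$ we have

$$\omega(t)\ge\frac{t^2}{2(1+|t|)},\qquad t\ge\frac{t^2}{2(1+|t|)}-2 .$$

Hence, throughout the orthant,

$$W\ge\frac{r^2}{2(1+r)}-2K\ge\frac{r-1}2-2K .$$

It follows that the density of $H^{1/2}(Z-\hat z)$ at $y$ is at least $c_K$ for $|y|\le1/2$, and at most $C_Ke^{-|y|/2}$ everywhere. After changing the constants, we conclude that

$$c_KH^{-1}\le\operatorname{Cov}Z\le C_KH^{-1},\qquad c_K\le m_a/\hat z_a\le C_K .$$

By (14), $\tau_0$ is comparable to $1/(1-\rho)$. Now apply Theorem 3, recalling that $\tau_0\le\tau$. ∎

**Remark.** Theorem 9 is uniform in the test and the data. It applies when the maximum likelihood estimate is on the boundary, or near it, or not unique. The proof also supplies an explicit warm start: draw $z$ uniformly from the ellipsoid $r\le1/2$, and rescale it to the simplex. The resulting law is at most $C_K\mu$.

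The next two bounds are uniform in $K$. The first says that an accurate posterior forces fast convergence.

**Proposition 10.** *Suppose that $\sum_{a\in A}\theta_a$ has posterior standard deviation at most $\sigma$ for every $A\subset\{1,\dots,K\}$. Then $\tau_0\le12(\bar n+1)\sigma$.*

**Proof.** Let $\sum u_a^2E\theta_a=1$ and $t>0$. By convexity, the part of $u\cdot\theta$ with $|u_a|\le t$ has standard deviation at most $2t\sigma$. The remaining part is bounded in absolute value by $\sum_{|u_a|>t}|u_a|\theta_a$. This variable has mean at most $1/t$, so by (F4) its second moment is at most $2/t^2$. Thus

$$\Delta(\mu)\le\min_t(2t\sigma+\sqrt2/t)^2=8\sqrt2\,\sigma,$$

and Proposition 1 applies. ∎

The second concerns accurate tests and balanced data, the situation of Proposition 9 of [R]. Let the $Y_i$ take values in $\{1,\dots,K\}$, with $p_{ab}=P(Y_i=b\mid X_i=a)$. Suppose that each value $b$ is observed $n_b\ge1$ times. Put

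$$d=\min_ap_{aa},\qquad y=\max_b\sum_{a\ne b}p_{ab},\qquad s=\max_{a,b}n_a/n_b .$$

**Proposition 11.** *If the prior is uniform and $2ys<2d-1$, then $\tau_0$ is bounded by a constant depending only on $d$, $y$ and $s$.*

**Proof.** Put $W_b=\sum_ap_{ab}Z_a$ and $n_*=\min_bn_b$. The density (1) satisfies $\int_0^\infty\partial_b\pi\,dz_b\le0$ and $\partial_b\log\pi\ge p_{bb}n_b/W_b-1$. Hence

$$E\big[p_{bb}n_b/W_b\ \big|\ Z_a,\ a\ne b\big]\le1.\tag{15}$$

It follows that

$$m_a=1+\sum_bp_{ab}\,E[Z_an_b/W_b]\le1+n_a+m_a(1-d)/d ,$$

and so $m_a\le2ds\,n_*/(2d-1)$. By (15) and Jensen's inequality,

$$p_{aa}n_a\le EW_a\le p_{aa}m_a+y\max_bm_b ,$$

and so $m_a\ge n_*\big(1-2ys/(2d-1)\big)$.

The off-diagonal part of the matrix $p$ has norm at most $\sqrt{(1-d)y}\le1/2$. Thus $\|p^{-1}\|\le1/(d-\frac12)$. The vector $W$ has density proportional to $\prod_bW_b^{n_b}e^{-W_b}$ on a convex cone. The Brascamp–Lieb inequality [BL] states that $\operatorname{Var}f\le E[\nabla f^T(\nabla^2V)^{-1}\nabla f]$ for a density $e^{-V}$ on a convex set with $\nabla^2V>0$. With $v=p^{-1}u$, this and (F4) give

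$$\operatorname{Var}(u\cdot Z)=\operatorname{Var}(v\cdot W)\le2\sum_bv_b^2(EW_b)^2/n_b\le C(d,y,s)\,n_*|u|^2 .$$

Combining this with the lower bound on $m_a$ completes the proof. ∎

Theorem 3 now yields

**Corollary 12.** *In the situation of Proposition 10, $T\le C\bar n\sigma\log^2K$. In the situation of Proposition 11, $T\le C(d,y,s)\log^2K$, whatever the values of $n$ and $K$.*

**Remark.** *Other priors and other chains.* Our arguments rely on the log-concavity of (1), and on the shape parameter $\kappa$ in Lemma 5 being at least 2. They do not cover Dirichlet parameters below 1.

On the other hand, the geometric part of the argument does not use the form of the likelihood. Let $Z$ have any density as in (F2), supported in the positive orthant, and define $\tau_0$ as before. Using (3) in place of Lemma 5, the proof of Proposition 6 gives

$$\operatorname{Var}h\le C\tau_0\log^2(K/\epsilon)\,E\sum_aZ_a(\partial_ah)^2+\epsilon$$

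for all Lipschitz $h$ with $|h|\le1$. This is a KLS-type inequality for the Dirichlet form of Wright–Fisher type. Weighted Poincaré inequalities on the orthant were obtained in [KM] under additional hypotheses on the density.
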